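# Gating Activity Suffices to Learn the Primitives of Compositional Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that composes behaviors needs a small repertoire worth composing. Rossi, Centorrino, Bullo and Russo derived softmax gating from a single energy, with the primitives given. They asked how primitives can be learned, and when evolving agents that serve as primitives become collectively intelligent. We answer both questions within their model. We show that the activities newcomers attain one at a time bound what they can achieve together, and that gate weights in turn bound these activities. If each of $M$ arbitrarily evolving units is reinforced by its activity, a random team of $m$ units falls short of any $n$ units by $O(n/m+n\log(MT)/T)$ on average over $T$ tasks. This requires no assumption on the tasks, the overlap between units, or the number of actions. Rare local plasticity extends the guarantee to any $n$ primitives from an infinite class, including feedback policies, from any initial synapses. At fixed accuracy and dynamic range, $O(n)$ primitives, $O(n\log n)$ tasks and polynomially many units suffice. When the dynamic range is polynomial in $n$, the cost is quasi-polynomial, which is unavoidable under the planted clique hypothesis.

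## I. Introduction

A pianist plays a new piece with fingerings acquired on other pieces. None of these fingerings is a performance by itself, and their value appears only in combination. This is the difficulty in learning reusable behaviors. Each one has to be credited for what it could contribute alongside others that may not have been learned yet.

Rossi et al. [1] showed that the softmax gate, its dynamics and a neural circuit all follow from one variational objective. They left the learning of primitives open, and suggested a reward sent from the gate to the primitives. They also asked under what conditions the model yields collective intelligence when the primitives are evolving agents. Recent neural models train modules together with their gates [2, 3]. Our aim is a rule with a guarantee.

The closest guarantees concern other objectives. Nonnegative factorization is solvable in polynomial time under a separability condition [4]. Signed dictionaries can be learned offline without incoherence, with an overhead that depends on the sparsity and norm of the coefficients [5]. Lifelong learning of shared linear features is treated in [6]. For selection from a finite pool, greedy methods attain a fraction of the optimum, or an additive error, governed by conditioning or coherence [7, 8], and the online versions inherit this dependence [9]. Online submodular maximization [10] needs diminishing returns, which complementary primitives violate.

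We show that the energy of [1] supplies a reward that needs none of these conditions. The reward is the activity a unit reaches when it is added, alone, to the current behavior. Two new inequalities relate this activity to the value of whole teams and to the gate weights. They give an efficient selection rule whose rate is optimal up to logarithmic factors. Combined with local plasticity, they give a time-invariant learning rule with a global guarantee.

Several supporting ideas are borrowed. Scoring candidate units against a fixed network goes back to cascade-correlation [11]. Our trust update is a form of fixed share [12], and the exchangeability step resembles arguments for stable lotteries [13]. Covering a class by the times at which a learner updates is due to Ben-David, Pál and Shalev-Shwartz [14]. Our use of planted cliques follows the approach of [15, 16].

## II. Results

There are $d$ actions, and a *policy* is a strictly positive probability vector on them. A *task* is a vector $s\in\mathbb R^d$. In [1] it is the input to the circuit at state $x$,
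$$s_i=D_{\rm KL}\big(p(\cdot\mid x,u_i)\,\|\,q(\cdot\mid x,u_i)\big)-\ln q(u_i\mid x),$$
where $q$ is the generative model. A *repertoire* is a matrix $\Pi$ whose columns are the policies of its primitives at the current state. At temperature $\varepsilon>0$, the gate minimizes over the simplex
$$V(w)=\underbrace{\langle \Pi w,\ \ln(\Pi w)+s\rangle}_{\text{statistical complexity }\mathsf F}-\ \varepsilon\,\mathsf H(w).\tag{1}$$
We write $V^\star(\Pi)$ for the minimum. Formal statements and proofs of the results below are in the Supplemental Material.

### A. The Learning Problem

At step $t$ the agent recruits a repertoire $\Pi_t$ of $m$ primitives without using the current task. The gate then composes them. We compare the outcome with that of a competing repertoire $\Pi^\circ$ of $n$ primitives, which is also gated optimally on every task. The gap and the *shortfall* are
$$\Delta_t=V_t^\star(\Pi_t)-V_t^\star(\Pi^\circ),\qquad \sigma(\Delta)=\max\big\{0,\ 1-e^{-\Delta/(1+\varepsilon)}\big\}.\tag{2}$$
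The shortfall is linear in small positive gaps and saturates at one. The agent earns nothing on tasks where it beats the competitor. A small average shortfall therefore means that it nearly matches or beats the competitor on almost every task.

### B. A Reward Signal from the Gate

Let $p$ be the policy that the gate composes from $\Pi$. The *activity* of a unit with policy $\pi$ is the unique positive solution of
$$\lambda=\exp\Big(-\varepsilon^{-1}\big[\langle\pi,\ \ln(p+\lambda\pi)+s\rangle-V^\star(\Pi)\big]\Big).\tag{3}$$
This is the softmax rule for a unit that adds its own output to $p$ while all others are held fixed. It involves only the unit's synapses and the broadcast signals $p$, $s$ and $V^\star(\Pi)$. The reward is $r(\pi)=\lambda/(1+\lambda)$.

Let $\omega(\pi)$ be the weight the gate would give to $\pi$ as an extra member of $\Pi$. For every competitor $\Pi^\circ=(\pi^1,\dots,\pi^n)$ and every policy $\pi$,
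$$\sigma(\Delta)\le\sum_{\alpha=1}^n r(\pi^\alpha),\qquad\qquad r(\pi)\le 3\,\omega(\pi).\tag{4}$$
By the first inequality, the members of a better team are rewarded even when they are tested separately. By the second, rewards are scarce, because gate weights sum to one.

The drop in energy that a unit causes does not satisfy the first inequality. Consider the limit $\varepsilon\to0$ with a uniform target on four actions and the single incumbent $(1+h,1-h,1+h,1-h)/4$. Two newcomers, uniform on $\{1,2\}$ and on $\{3,4\}$, together remove the whole divergence, which is of order $h^2$. Either alone removes only $O(h^4)$, although its activity is of order $h^2$.

### C. Selection by Activity Yields Collective Intelligence

Consider a pool of $M$ units whose policies change in any way over time. The agent keeps a probability vector $\nu_t$ of *trust* and recruits $m$ units independently from it. After the task it sets
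$$\nu_{t+1}(j)=(1-\theta)\,\frac{\nu_t(j)\,(1+r_t(j))}{1+\bar r_t}+\frac{\theta}{M},\qquad \bar r_t=\sum_j\nu_t(j)\,r_t(j),\qquad\theta=\frac1{T+1}.\tag{5}$$
Write $L=\ln(eM(T+1))$. In every window of $T$ consecutive tasks (Theorem 1),
$$\mathbb E\ \max_{\text{teams of }n\text{ units}}\ \frac1T\sum_{t}\sigma(\Delta_t)\ \le\ \frac{5n}{m}+\frac{2nL}{T}.\tag{6}$$

The tasks may be chosen by an adversary who sees the past. The bound does not depend on the number of actions, the size of the costs or the temperature. In particular it holds as $\varepsilon\to0$, so it is not an effect of the extra entropy of a larger team. Each step uses one gate and $M$ scalar equations, and teams are never enumerated.

### D. Local Plasticity Supplies the Missing Primitives

Selection cannot produce a primitive that is absent from the pool. We therefore let each unit, after each task and with probability $\theta$, take one local plasticity step. We treat two classes (Sec. IV). *Free-form* primitives are arbitrary policies at a fixed state. *Feedback* primitives are log-linear in features of state and action, in any dimension. In both classes a parameter $B$ bounds the log-probabilities relative to a default policy, and also the range of the costs.

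Fix a tolerance $\beta$ and let the pool be wide enough. From any initial synapses, in every window, and against any $n$ primitives of the class (Theorem 2),
$$\mathbb E\,\frac1T\sum_t(\Delta_t)_+\ \le\ \beta+(1+\varepsilon+2B)\Big(\frac{5n}{m}+\frac{3nL}{T}\Big).\tag{7}$$
For $\varepsilon,\delta\le1\le B$ and $n\ge2$, an average gap of at most $\delta$ is thus reached with
$$m=O(nB/\delta),\qquad T=n\ln n\cdot{\rm poly}(B/\delta),\qquad M=n^{{\rm poly}(B/\delta)}.$$
These quantities do not depend on the number of actions, states or features. The competitor may differ between windows, so the rule keeps learning after the environment changes.

The guarantee also holds in closed loop, where the agent's actions determine its later states. If some $n$ primitives can reproduce the generative model, the law of the agent's trajectory is within $\delta+\varepsilon\ln m$ per step of that model in KL divergence. In a stationary environment, one recruited team can be kept and the pool discarded (Corollary 1).

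### E. Limits of Learning

Both terms of Eq. (6) are needed (Proposition 1). Any rule can be forced to a shortfall of $n/(5m)$. Any rule can also be held at constant shortfall for $n\ln(M/n)/\ln\lceil4m/n\rceil$ tasks.

Storing past behaviors cannot replace plasticity (Proposition 2). There are tasks that $n$ primitives solve exactly, but for which exponentially many earlier optimal policies must be stored before their mixtures come close.

Finally, the size of the pool reflects a computational barrier. For $B=200\ln n$, free-form plasticity reaches a gap of $B/1000$ with $O(n)$ primitives and $n^{O(\log n)}$ units. Under the planted clique hypothesis, no algorithm reaches this gap in time $n^{o(\log n)}$, even with $n^{2-\gamma}$ primitives for a fixed $\gamma>0$ (Theorem 3).

## III. Discussion

The energy that determines how primitives are composed also indicates which primitives to keep. The mechanism is mutual inhibition. Adding one primitive to the mixture can only lower the drive to another, so tests on single units bound the value of any team. Collective intelligence in the sense of Eq. (6) then requires only a team a few times larger than its competitors, and a number of tasks logarithmic in the size of the pool.

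The results have limits. We assume that the gate reaches its equilibrium, as the flow of [1] does exponentially fast. The width in Theorem 2 is a worst-case bound and is too large for practical use, and we report no simulations. The learned primitives perform as well as the competitor's but need not coincide with them. The comparison uses the one-step energy of [1] at the states the agent visits. Competing with repertoires that steer the system to better states remains open.

## IV. Materials and Methods

### A. Protocol

Step $t$ has five stages.

1. The state $x_t$, the task $s_t$ and the policies $\pi_t^1,\dots,\pi_t^M$ of the units are fixed. They may depend on the whole past.
2. The agent draws $m$ units independently from $\nu_t$, with replacement. Their policies form $\Pi_t$.
3. The gate minimizes Eq. (1), and the agent acts with the composed policy $p_t$.
4. Every unit solves Eq. (3), and trust is updated by Eq. (5).
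5. When plasticity is used, each unit is *tagged* independently with probability $\theta$. Tagged units update their synapses, using independent randomness.

We number the steps of a window $1,\dots,T$ and condition on everything before it. We assume $\nu_1(j)\ge\theta/M$ for all $j$. This holds for uniform trust, and after any application of Eq. (5).

### B. Primitives and Their Plasticity Rules

Fix $B>0$, a default policy $\rho(\cdot\mid x)$ and a tolerance $\beta\in(0,B]$. Put $G=3B+1$. Each class below comes with two constants, $k$ and $\zeta$, which set the width of the pool.

**Free-form primitives.** Here $\rho$ does not depend on the state, and the class is
$$\mathcal P=\{\text{policies }\pi:\ e^{-B}\rho\le\pi\le e^B\rho\}.$$
A tagged unit with activity $\lambda$ computes at synapse $i$
$$g_i=\ln(p_i+\lambda\pi_i)+s_i+\frac{\lambda\pi_i}{p_i+\lambda\pi_i}.\tag{8}$$
This is the error at action $i$ plus the unit's share of that action. The unit moves to
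$$\pi^+=\arg\min_{\pi'\in\mathcal P}D_{\rm KL}(\pi'\|\tilde\pi),\qquad \tilde\pi_i\propto\pi_ie^{-\eta g_i},\qquad\eta=4\beta/G^2.$$
The step is a multiplicative change followed by rescaling and saturation. The constants are $k=BG^2/\beta^2$ and $\zeta=1$.

**Feedback primitives.** Let $\psi(x,u)$ be features in a Hilbert space, with $\|\psi\|\le1$. The class consists of
$$\pi_W(u\mid x)\propto\rho(u\mid x)\,e^{\langle W,\psi(x,u)\rangle},\qquad\|W\|\le B/2.$$
It includes discretized Gaussian policies whose mean is a bounded linear feedback of bounded state features. A tagged unit samples $u\sim\pi_W(\cdot\mid x_t)$ and applies the Hebbian covariance step
$$W^+={\rm Proj}\Big(W+\eta\big[\psi(x_t,u)-\mathbb E_{\pi_W}\psi(x_t,\cdot)\big]\Big),\qquad\eta=\frac{\beta}{8G},$$
where Proj is the projection onto the ball of radius $B/2$. The bracket is the eligibility term of [17]. The step uses no error signal, so all feedback acts through trust. The constants are $k=16B^2G^2/\beta^2$ and $\zeta=\beta e^{-2B}/(2G)$.

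In both classes, every primitive lies between $e^{-B}\rho$ and $e^B\rho$ at every state.

---

# Supplemental Material

## 1. Introduction

Section 2 collects standard facts. Section 3 states the inequalities for a single task, Section 4 the learning guarantees, and Section 5 the lower bounds. Section 6 contains the proofs.

## 2. Background

Logarithms, ratios and inequalities between vectors are taken componentwise. We write $|y|=\sum_iy_i$ for $y\ge0$, ${\rm osc}(y)=\max_iy_i-\min_iy_i$, and $c_+=\max\{c,0\}$. We use the following facts [18, 19].

- *Log-sum inequality:* $\langle y,\ln(y/z)\rangle\ge|y|\ln(|y|/|z|)$.
- *Hoeffding's lemma:* $\ln\langle\pi,e^{y}\rangle\le\langle\pi,y\rangle+{\rm osc}(y)^2/8$ for a probability vector $\pi$. We also use the resulting tail bound for independent sums.
- *Pythagorean inequality:* if $\pi^+$ minimizes $D_{\rm KL}(\cdot\|\tilde\pi)$ on a closed convex set containing $\pi^\circ$, then $D_{\rm KL}(\pi^\circ\|\pi^+)\le D_{\rm KL}(\pi^\circ\|\tilde\pi)$.
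- *Pinsker's inequality:* $D_{\rm KL}(p\|q)\ge\frac12\|p-q\|_1^2$.

The minimizer $w$ of Eq. (1) is unique and strictly positive [1]. All partial derivatives of $V$ are therefore equal at $w$. Averaging them with the weights $w$ gives, for $p=\Pi w$ and each column $\Pi^j$,
$$\langle\Pi^j,\ \ln p+s\rangle+\varepsilon\ln w_j=V^\star(\Pi).\tag{S1}$$

## 3. Activities, Teams and Gate Weights

Fix a task and a repertoire $\Pi$ with composed policy $p$. For a policy $\pi$ and $\lambda>0$, define
$$I(\pi,\lambda)=\langle\pi,\ \ln(p+\lambda\pi)+s\rangle+\varepsilon\ln\lambda-V^\star(\Pi).$$
As a function of $\lambda$, this increases strictly and continuously from $-\infty$ to $+\infty$. For $\beta\ge0$, let $\lambda_\beta(\pi)$ be the solution of $I(\pi,\lambda)=-\beta$, and put $r_\beta=\lambda_\beta/(1+\lambda_\beta)$. Then $\lambda_0$ is the activity in Eq. (3), and $r_0=r$.

**Lemma 1 (Single units bound a team).** For every $\Pi^\circ=(\pi^1,\dots,\pi^n)$ and $\beta\ge0$,
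$$\sigma\big(V^\star(\Pi)-V^\star(\Pi^\circ)-\beta\big)\le\sum_{\alpha=1}^nr_\beta(\pi^\alpha).$$

**Lemma 2 (Gate weights bound rewards).** Let $\omega$ be the optimal weight of $\pi$ in the repertoire $(\Pi,\pi)$. Then $r(\pi)\le3\omega$.

Lemma 2 compares a unit's response when the others are held fixed with its response when they adjust. It is a global form, up to a constant, of the Le Chatelier principle [20].

## 4. Learning Guarantees

**Theorem 1 (Collective intelligence).** Let $\varepsilon>0$, and run stages 1–4 of the protocol with arbitrary tasks and unit policies. For a list $J$ of $n$ units, let $\Delta_t^J$ be the gap to the repertoire $(\pi_t^j)_{j\in J}$. Then
$$\mathbb E\max_J\frac1T\sum_{t=1}^T\sigma(\Delta_t^J)\le\frac{5n}m+\frac{2nL}T.$$

Plasticity needs one assumption on the tasks.

**Assumption 1.** For every $t$, ${\rm osc}\big(s_t+\ln\rho(\cdot\mid x_t)\big)\le B$.

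Fix one of the two classes, and suppose that all units belong to it. A unit is *behind* a primitive $\pi^\circ$ at a given step if its reward is smaller than $r_\beta(\pi^\circ)$ at that step.

**Lemma 3 (A unit that is behind can catch up).** Let Assumption 1 hold. For each $\pi^\circ$ in the class there is a function $\Phi$ of a unit's synapses, with $0\le\Phi\le k$, that has the following property. If a unit is behind $\pi^\circ$ and is tagged, its update lowers $\Phi$ by at least $1$ with probability at least $\zeta$.

**Theorem 2 (Learning the primitives).** Let Assumption 1 hold, and run the full protocol with $\varepsilon>0$, $m\ge n$, $T\ge2$ and
$$M\ge3\ln(nT)\,\big((T+1)/\zeta\big)^k.$$
Then Eq. (7) holds for all initial synapses in the class, and for every $n$ primitives of the class fixed before the window.

**Corollary 1 (Stationary and closed-loop settings).** Under the hypotheses of Theorem 2, let $\delta$ be the right-hand side of Eq. (7).

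1. Suppose that each pair $(x_t,s_t)$ is drawn from a fixed law, independently of the past. The team recruited at a uniformly random step, with its synapses frozen, has $\mathbb E\,\Delta_+\le\delta$ on a fresh pair.
2. Suppose that the states follow the environment model, and that the tasks come from generative models $q_1,\dots,q_T$ fixed in advance. Suppose also that at every step and state, some mixture of the competing primitives has $\mathsf F\le\phi$. Let $P$ and $Q$ be the laws of the state–action trajectory under the agent and under the generative models, from the same initial state. Then
$$\frac1T D_{\rm KL}(P\|Q)\le\phi+\delta+\varepsilon\ln m.$$

## 5. Lower Bounds

**Proposition 1 (Both terms are needed).** Let $m\ge n$. Consider any rule that picks $m$ units from the past and the current unit policies, without seeing the current task.

1. For $M=2m$ and any $T$, the left-hand side in Theorem 1 can be forced to be at least $n/(5m)$.
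2. Let $D=\lceil4m/n\rceil$ and let $h\ge1$ be an integer. For $M=nD^h$ and $T=nh$, it can be forced to be at least $1/5$.

**Proposition 2 (Storing behaviors is not enough).** For even $n\ge4$ there is a distribution of tasks, satisfying Assumption 1 with $B=\ln n$, on which $n$ free-form primitives always attain $\mathsf F=0$. With probability at least $1-Te^{-n/16}$, every mixture of the optimal policies of $T$ independent tasks has $\mathsf F\ge1/32$ on a fresh task.

The *planted clique hypothesis* states the following. For each fixed $c\in(0,1/2)$, no randomized algorithm running in time $N^{o(\log N)}$ distinguishes $G(N,1/2)$ from the same graph with a planted clique of size $\lceil N^{1/2-c}\rceil$, with success probability at least $2/3$ in both cases.

**Theorem 3 (Quasi-polynomial cost is necessary).** Fix $\gamma\in(0,1)$ and $\varepsilon\in(0,1]$. Consider free-form primitives with uniform $\rho$, $B=200\ln n$ and $d\le n^{49}$. Suppose that a randomized algorithm, over a horizon $T$ of its choice, outputs $m\le n^{2-\gamma}$ arbitrary policies before each task. Suppose that it achieves
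$$\mathbb E\,\frac1T\sum_t(\Delta_t)_+\le B/1000$$
for every fixed task sequence satisfying Assumption 1 and every $n$ primitives of the class. Under the planted clique hypothesis, its total running time is not $n^{o(\log n)}$.

In this regime, Theorem 2 with $\beta=B/2000$ gives $k=O(\log n)$, and the same gap is reached with $m=O(n)$, $T=O(n\log^2n)$ and $M=n^{O(\log n)}$.

## 6. Proving the Statements

Adding a constant to $s$ shifts all minimal energies equally and leaves $I$ and the gate weights unchanged. In the first two proofs we therefore assume $V^\star(\Pi)=0$.

### Proof of Lemma 1

Put $y_\alpha=\lambda_\beta(\pi^\alpha)$ and $b=p+\sum_\alpha y_\alpha\pi^\alpha$. Since $b\ge p+y_\alpha\pi^\alpha$, for each $\alpha$ we have
$$\langle\pi^\alpha,\ \ln b+s\rangle+\varepsilon\ln y_\alpha\ge I(\pi^\alpha,y_\alpha)=-\beta.$$
Let $w^\circ$ be the optimal gate for $\Pi^\circ$, and let $p^\circ=\Pi^\circ w^\circ$. Average these inequalities with the weights $w^\circ$ and substitute the result in Eq. (1). The log-sum inequality then gives
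$$V^\star(\Pi^\circ)\ge\Big\langle p^\circ,\ln\frac{p^\circ}b\Big\rangle+\varepsilon\Big\langle w^\circ,\ln\frac{w^\circ}y\Big\rangle-\beta\ge-\ln(1+|y|)-\varepsilon\ln|y|-\beta.$$
Hence $-V^\star(\Pi^\circ)-\beta\le(1+\varepsilon)\ln(1+|y|)$. The shortfall is therefore at most
$$\frac{|y|}{1+|y|}\le\sum_\alpha\frac{y_\alpha}{1+y_\alpha}.\qquad\blacksquare$$

### Proof of Lemma 2

We first prove that, for scalars $p>0$ and $a\ge v>0$,
$$v\ln\frac{p+3v}a+(a-p-v)\ln\frac ap\ge0.\tag{S2}$$
Put $b=p+v$ and consider three cases.

- If $a\le p$, both terms are nonnegative.
- If $a\ge b$, the first term is at least $-v\ln(a/b)\ge-v(a-b)/b$. The second is at least $(a-b)\ln(b/p)\ge(a-b)v/b$.
- If $p<a<b$, then $b-a\le\min\{v,p\}$. The left-hand side is at least
$$v\ln\Big(1+\frac{2v}{p+v}\Big)-\min\{v,p\}\ln\Big(1+\frac vp\Big).$$
For $v\le p$ this is nonnegative, because $2v/(p+v)\ge v/p$. For $v\ge p$ the first term is at least $v\ln2$, while $p\ln(1+v/p)\le v\ln2$.

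Now let $w$ be the optimal gate for $\Pi$, and let $(w',\omega)$ be the optimal gate for $(\Pi,\pi)$, with energy $V'$. Define
$$Z=e^{-V'/(1+\varepsilon)},\qquad z=Zw',\qquad\mu=Z\omega,\qquad v=\mu\pi,\qquad a=\Pi z+v.$$
For the enlarged repertoire, Eq. (S1) becomes
$$\langle\Pi^j,\ln a+s\rangle+\varepsilon\ln z_j=0,\qquad\langle\pi,\ln a+s\rangle+\varepsilon\ln\mu=0.\tag{S3}$$
Subtracting Eq. (S1) for $\Pi$ gives, for each $j$,
$$\langle\Pi^j,\ln(a/p)\rangle+\varepsilon\ln(z_j/w_j)=0.\tag{S4}$$

Multiply Eq. (S4) by $z_j-w_j$ and sum over $j$. This yields
$$\langle a-v-p,\ \ln(a/p)\rangle=-\varepsilon\langle z-w,\ \ln(z/w)\rangle\le0.$$
Summing Eq. (S2) over the actions therefore gives $\langle v,\ln((p+3v)/a)\rangle\ge0$. By Eq. (S3), $I(\pi,3\mu)\ge0$, so $\lambda_0(\pi)\le3\mu$.

Next multiply Eq. (S4) by $z_j$ and sum. Since $a\ge\Pi z$, the log-sum inequality gives
$$0\ge\langle\Pi z,\ln(\Pi z/p)\rangle+\varepsilon\langle z,\ln(z/w)\rangle\ge(1+\varepsilon)\,|z|\ln|z|.$$
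Thus $Z(1-\omega)=|z|\le1$, and so $\mu\le\omega/(1-\omega)$. It follows that
$$r(\pi)\le\frac{3\mu}{1+3\mu}\le\frac{3\omega}{1+2\omega}\le3\omega.\qquad\blacksquare$$

### Proof of Theorem 1

Condition on the past and on stage 1 of step $t$. Draw one more unit from $\nu_t$, independently of the $m$ recruited units. Its expected reward equals the expectation of $\bar r_t$.

The $m+1$ draws are exchangeable. Their optimal gate is unique, so permuting the draws permutes the weights. The extra unit therefore has expected weight $1/(m+1)$, and Lemma 2 gives
$$\mathbb E\,\bar r_t\le\frac3{m+1}.\tag{S5}$$

For each unit $j$, Eq. (5) implies
$$1\ge\nu_{T+1}(j)\ge\frac\theta M(1-\theta)^T\prod_{t=1}^T\frac{1+r_t(j)}{1+\bar r_t}.$$
We have $(1-\theta)^T\ge1/e$, and $r\ln2\le\ln(1+r)\le r$ on $[0,1]$. Hence, on every sample path and for every $j$,
$$\sum_tr_t(j)\le\frac1{\ln2}\Big(\sum_t\bar r_t+L\Big).\tag{S6}$$
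By Lemma 1 with $\beta=0$, every team $J$ satisfies
$$\sum_t\sigma(\Delta_t^J)\le\sum_{j\in J}\sum_tr_t(j)\le\frac n{\ln2}\Big(\sum_t\bar r_t+L\Big).$$
The right-hand side does not depend on $J$. Take expectations, and use Eq. (S5), $3/\ln2<5$ and $1/\ln2<2$. $\blacksquare$

### Proof of Lemma 3

All policies are evaluated at the current state. Let the unit have policy $\pi$ and activity $\lambda$. Being behind means $\lambda<\lambda_\beta(\pi^\circ)$. Thus $I(\pi^\circ,\lambda)<-\beta$, while $I(\pi,\lambda)=0$.

The function $I(\cdot,\lambda)$ is separable, and its gradient at $\pi$ is the vector $g$ of Eq. (8). Each $g_i$ increases with $\pi_i$, so the function is convex. Therefore
$$\langle g,\pi-\pi^\circ\rangle\ge\beta.\tag{S7}$$
The mixture $(p+\lambda\pi)/(1+\lambda)$ lies between $e^{-B}\rho$ and $e^B\rho$. With Assumption 1, this gives ${\rm osc}(g)\le2B+B+1=G$.

*Free-form primitives.* The Pythagorean inequality, Hoeffding's lemma and Eq. (S7) give
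$$D_{\rm KL}(\pi^\circ\|\pi^+)-D_{\rm KL}(\pi^\circ\|\pi)\le\eta\langle g,\pi^\circ\rangle+\ln\langle\pi,e^{-\eta g}\rangle\le-\eta\beta+\frac{\eta^2G^2}8=-\frac{2\beta^2}{G^2}.$$
The divergence between members of $\mathcal P$ is at most $2B$. So $\Phi=G^2D_{\rm KL}(\pi^\circ\|\pi)/(2\beta^2)$ has the required properties.

*Feedback primitives.* Let $W$ and $W^\circ$ be the parameters of $\pi$ and $\pi^\circ$. Put $\xi=\beta/G$ and
$$A=\{u:\ \ln(\pi^\circ(u)/\pi(u))\ge\xi/2\}.$$
By Eq. (S7), the total variation distance between $\pi$ and $\pi^\circ$ is at least $\xi$. Using $1-1/y\le\ln y$ outside $A$, we obtain
$$\xi\le\sum_u\pi^\circ(u)\Big(1-\frac{\pi(u)}{\pi^\circ(u)}\Big)_+\le\frac\xi2+\pi^\circ(A).$$
Hence $\pi(A)\ge e^{-2B}\xi/2=\zeta$.

Suppose that the sampled action $u$ lies in $A$, and put $f=\psi(x_t,u)-\mathbb E_\pi\psi(x_t,\cdot)$. Then $\|f\|\le2$ and
$$\langle W^\circ-W,f\rangle=\ln\frac{\pi^\circ(u)}{\pi(u)}+D_{\rm KL}(\pi\|\pi^\circ)\ge\frac\xi2.$$
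Projection does not increase the distance to $W^\circ$. Since $\eta=\xi/8$,
$$\|W^+-W^\circ\|^2-\|W-W^\circ\|^2\le-\eta\xi+4\eta^2=-\xi^2/16.$$
As $\|W-W^\circ\|\le B$, we can take $\Phi=16\|W-W^\circ\|^2/\xi^2$. $\blacksquare$

### Proof of Theorem 2

Fix one competing primitive $\pi^\circ$ and its function $\Phi$. Call a unit *on track* if both of the following have held at every step of the window so far:

- when it was not behind $\pi^\circ$, it was not tagged;
- when it was behind $\pi^\circ$, it was tagged and $\Phi$ fell by at least $1$.

Since $0\le\Phi\le k$, a unit that is on track has been behind at most $k$ times. We show that some unit is likely to stay on track for the whole window.

Let $b_t(j)$ count the steps of the window before $t$ at which unit $j$ was behind. Define
$$R_t(j)=(1-\theta)^{T+1-t}\,(\theta\zeta)^{k-b_t(j)}$$
if $j$ is on track at the start of step $t$, and $R_t(j)=0$ otherwise. Then $0\le R_t(j)\le1$.

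Condition on everything up to stage 4 of step $t$. This determines which units are behind, and the tags and updates are conditionally independent across units. A unit on track that is not behind stays on track with probability $1-\theta$. One that is behind stays on track with probability at least $\theta\zeta$, by Lemma 3. In both cases the conditional mean of $R_{t+1}(j)$ is at least $R_t(j)$.

Consequently $\prod_j(1-R_t(j))$ is a supermartingale. It equals one at time $T+1$ if no unit is on track. The probability of that event is therefore at most
$$\big(1-(\theta\zeta)^k/e\big)^M\le\frac1{nT}.$$

By a union bound, with probability at least $1-1/T$ each competing primitive $\pi^\alpha$ has a unit $j_\alpha$ that stays on track. On this event,
$$\sum_tr_{\beta,t}(\pi^\alpha)\le\sum_tr_t(j_\alpha)+k,$$
where $r_{\beta,t}$ denotes $r_\beta$ at step $t$. Apply Lemma 1 and Eq. (S6) on this event, and the bound $\sigma\le1$ outside it. With Eq. (S5), we obtain
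$$\mathbb E\sum_t\sigma(\Delta_t-\beta)\le\frac{5nT}m+2nL+nk+1\le\frac{5nT}m+3nL.$$
The last step uses $k\le\ln M$, which follows from the lower bound on $M$ and $T\ge2$.

It remains to pass from the shortfall to the gap. With $c=s_t+\ln\rho$, a composed policy $p$ has $\mathsf F=D_{\rm KL}(p\|\rho)+\langle p,c\rangle$. Uniform weights give
$$V_t^\star(\Pi_t)\le B+\max c-\varepsilon\ln m,$$
whereas $V_t^\star(\Pi^\circ)\ge\min c-\varepsilon\ln n$. Since $m\ge n$, we have $\Delta_t\le2B$. The inequality $1-e^{-y}\ge y/(1+y)$ for $y\ge0$ now gives
$$(\Delta_t)_+\le\beta+(\Delta_t-\beta)_+\le\beta+(1+\varepsilon+2B)\,\sigma(\Delta_t-\beta).$$
Averaging over $t$ proves Eq. (7). $\blacksquare$

### Proof of Corollary 1

For item 1, the synapses of the team recruited at step $t$ are independent of $(x_t,s_t)$. The team's expected positive gap on a fresh pair is therefore $\mathbb E(\Delta_t)_+$. Average over $t$.

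For item 2, the statistical complexity $\mathsf F_t$ of the composed policy is the divergence between the one-step laws of the agent and of $q_t$, given the state and the agent's internal variables. The chain rule, together with convexity of the divergence in its first argument, gives
$$D_{\rm KL}(P\|Q)\le\sum_t\mathbb E\,\mathsf F_t.$$
Finally, $\mathsf F_t\le V_t^\star(\Pi_t)+\varepsilon\ln m\le\phi+\Delta_t+\varepsilon\ln m$. $\blacksquare$

### Proof of Proposition 1

Let $C$ be large. A unit *favors* an action if it gives that action probability $1-C^{-2}$ and spreads the rest uniformly. The task with *target* $u$ has $s_u=0$ and $s_i=C$ for $i\ne u$.

A repertoire with a unit that favors the target has $V^\star\le1/C$. A repertoire of $m$ units that favor other actions has
$$V^\star\ge C(1-C^{-2})-\ln d-\varepsilon\ln m.$$
For large $C$, the shortfall is thus at least $4/5$ whenever the competitor covers the target and the agent does not.

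*Item 1.* Let $2m$ units favor $2m$ distinct actions, and draw the targets independently and uniformly. The agent misses with probability at least $1/2$. An independent uniformly random team of $n$ distinct units covers the target with probability $n/(2m)$. The expected shortfall against this team is at least $\frac45\cdot\frac12\cdot\frac n{2m}=\frac n{5m}$.

*Item 2.* Index the actions by $[n]\times[D]$ and the units by $(\alpha,z)\in[n]\times[D]^h$. Draw hidden strings $z^1,\dots,z^n$ independently and uniformly. The competitor consists of the units $(\alpha,z^\alpha)$.

At each step a group $\alpha_t\in[n]$ is drawn uniformly. Let $N_\alpha$ be the number of earlier steps with group $\alpha$. Unit $(\alpha,z)$ favors the action $(\alpha,z_l)$, where $l=\min\{h,N_\alpha+1\}$. The target is the action favored by $(\alpha_t,z^{\alpha_t})$, so the competitor always covers it.

Call a step *fresh* if $N_{\alpha_t}<h$. Given the agent's information, the probability that the step is fresh and has a specified target is at most $1/(nD)$. The expected number of fresh steps covered by the agent is therefore at most $Tm/(nD)\le T/4$.

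The total number $X$ of steps with a given group has mean $h$ and variance at most $h$. Hence
$$\mathbb E\min\{X,h\}=h-\tfrac12\mathbb E|X-h|\ge h/2.$$
So at least $T/2$ steps are fresh in expectation, and the agent misses at least $T/4$ of them. The expected average shortfall is at least $1/5$. $\blacksquare$

### Proof of Proposition 2

Take the $n$ actions $(i,\pm)$ with $i\le n/2$, and let $\rho$ be uniform. For uniformly random $\xi\in\{\pm1\}^{n/2}$, put
$$q_\xi(i,\pm)=\frac{1\pm\xi_i/2}n,\qquad s=-\ln q_\xi.$$
Then $\mathsf F=D_{\rm KL}(p\|q_\xi)$, and the optimal policy is $q_\xi$.

For each action, form the primitive that averages $\rho$ with the point mass on that action. These $n$ primitives lie in $\mathcal P$. The uniform mixture of those indexed by the actions $(i,\xi_i)$ is $q_\xi$.

By Hoeffding's inequality, with probability at least $1-Te^{-n/16}$ all $T$ earlier sign vectors have inner product at most $n/4$ with a fresh $\xi$. Any mixture of their policies is then $q_{\bar\xi}$ for some $\bar\xi\in[-1,1]^{n/2}$ with $\langle\bar\xi,\xi\rangle\le n/4$. Therefore
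$$\|q_{\bar\xi}-q_\xi\|_1=\frac12-\frac{\langle\bar\xi,\xi\rangle}n\ge\frac14.$$
Pinsker's inequality gives $\mathsf F\ge1/32$. $\blacksquare$

### Proof of Theorem 3

*The reduction.* We are given a graph on $\mathbb Z_N$, and we regard each vertex as adjacent to itself. Put
$$K=\lceil N^{1/2-\gamma/4}\rceil,\qquad n=\lceil2(N/K)\ln N\rceil.$$
For large $N$ we have $K\ge N^{1/4}$, $\sqrt N\le n\le N$ and $m\le N^{1-\gamma^2/4+o(1)}$.

Draw independent uniform shifts $b_1,\dots,b_n\in\mathbb Z_N$. The actions are the tuples $(\alpha,v_1,\dots,v_{24})\in[n]\times\mathbb Z_N^{24}$, so $d\le n^{49}$. Each $y\in\mathbb Z_N$ defines the task
$$s^y(\alpha,v_1,\dots,v_{24})=4\ln N\cdot\#\{l:\ v_l\text{ is not adjacent to }y+b_\alpha\}.$$
Its range is at most $96\ln N\le B$, so Assumption 1 holds. Write
$$U_y(\pi)=\mathsf H(\pi)-\langle\pi,s^y\rangle.$$

Run the algorithm on independent uniform tasks. Choose a uniformly random step, with task $y$ and repertoire $\Pi$. Declare that a clique is planted if some column of $\Pi$ has $U_y>2\ln N$. The margins below are of order $\ln N$, so rounding does not affect the test.

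*A clique $\mathcal C$ of size $K$ is planted.* With probability at least $1-N(1-K/N)^n\ge1-1/N$, every $y$ has an index $\alpha$ with $y+b_\alpha\in\mathcal C$. Define
$$\pi^\alpha=(1-e^{-B})\,{\rm Unif}(\{\alpha\}\times\mathcal C^{24})+e^{-B}\rho.$$
These primitives lie in $\mathcal P$, because $d\le e^B$.

If $y+b_\alpha\in\mathcal C$, then $\langle\pi^\alpha,s^y\rangle\le Be^{-B}\le1$. Concavity of entropy gives $\mathsf H(\pi^\alpha)\ge24\ln K\ge6\ln N$. Thus $V^\star(\Pi^\circ)\le1-6\ln N$.

The guarantee of the algorithm gives $\mathbb E\,\Delta_+\le\frac15\ln N$. By Markov's inequality, $\Delta\le\ln N$ with probability at least $4/5$.

The entropy of a mixture of $m$ policies exceeds their average entropy by at most $\ln m$. Hence
$$V^\star(\Pi)\ge-\max_jU_y(\Pi^j)-(1+\varepsilon)\ln m.$$
Together these bounds give $\max_jU_y(\Pi^j)\ge3\ln N-1$. The test accepts with probability at least $4/5-1/N$.

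*No clique is planted.* Put $h=\lceil32\ln N\rceil$. The probability that two disjoint sets of $h$ vertices have edge density above $3/4$ between them is at most $N^{2h}e^{-h^2/8}=o(1)$. Assume that there is no such pair. Then for every set $Y$ of $h$ vertices, all but at most $2h$ vertices are nonadjacent to at least a quarter of $Y$.

For a distribution $\mu$ on the vertices, define
$$D_y(\mu)=\mathsf H(\mu)-4\ln N\cdot\mu\{v:\ v\text{ is not adjacent to }y\}.$$
Let $f_v$ be the fraction of $Y$ not adjacent to $v$. The log-sum inequality gives
$$\frac1h\sum_{y\in Y}D_y(\mu)\le\ln\sum_vN^{-4f_v}\le\ln(2h+1).$$
So for each $\mu$, fewer than $h$ vertices $y$ have $D_y(\mu)>\ln(2h+1)$. Call them *exceptional* for $\mu$. For every $y$ we also have $D_y(\mu)\le\ln N$.

Given a policy $\pi$, let $\pi(\alpha)$ be the marginal of its first coordinate, and let $\mu_{\alpha l}$ be the conditional law of $v_l$. Subadditivity of entropy gives
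$$U_y(\pi)\le\ln n+\sum_\alpha\pi(\alpha)\sum_{l=1}^{24}D_{y+b_\alpha}(\mu_{\alpha l})\le\ln n+24\ln(2h+1)+X_y(\pi)\ln N,$$
where
$$X_y(\pi)=\sum_\alpha\pi(\alpha)\,\#\{l:\ y+b_\alpha\text{ is exceptional for }\mu_{\alpha l}\}.$$
For each $\pi$, the mean of $X_y(\pi)$ over uniform $y$ is at most $24h/N$.

The repertoire is chosen before $y$ is drawn. By Markov's inequality and a union bound, all its columns have $X_y<1/2$, except with probability $48hm/N=o(1)$. In that case $U_y<2\ln N$ for every column when $N$ is large, and the test rejects.

An algorithm with running time $n^{o(\log n)}$ would therefore distinguish the two cases in time $N^{o(\log N)}$, contrary to the hypothesis. $\blacksquare$
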